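\documentclass[aip,jmp,amsmath,amssymb,onecolumn,nofootinbib]{revtex4-1}

\usepackage{bm}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\q}{\bm{q}}
\newcommand{\p}{\bm{p}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\n}{\bm{n}}
\newcommand{\e}{\bm{e}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\A}{\bm{A}}
\newcommand{\G}{\bm{G}}
\newcommand{\T}{\bm{T}}
\newcommand{\I}{\bm{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{{\rm d}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Variable step size Monte Carlo rounds and samples nonconvex bodies under boundary isoperimetry}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
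Variable length trajectory hybrid Monte Carlo takes more and shorter steps where the target is stiff, but the user must supply the step size controller and the mass tensor. This article treats hard walls, that is, the uniform distribution on a body $\Omega \subset \mathbb{R}^d$, and shows that both inputs can be generated from rejections. We assume that, in some unknown linear coordinates, every cut of $\Omega$ has at least $1/K$ times the area of the smaller of the two pieces into which it divides the wall. Given $K$, a membership oracle, and inner and outer balls of radii $r$ and $R$, our algorithm returns a point within total variation distance $\epsilon$ of uniform, using a number of queries and real arithmetic operations polynomial in $d$, $K$, $\log(R/r)$ and $\log(1/\epsilon)$. It needs no convexity, volume growth condition or warm start. With a fixed mass tensor and a suitable largest step, the number of queries is, up to logarithms, the square of a closely related isoperimetric constant, and no algorithm can improve this exponent. The class contains bodies on which every sampler that moves along one uniformly random line per iteration is exponentially slow.
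\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Hybrid Monte Carlo\cite{duane87} (HMC) samples from a density $\rho(\q) \propto \exp(-U(\q))$ by simulating a mechanical system, and its efficiency depends on a step size and a mass tensor. No single step size is adequate when the stiffness of $U$ varies from place to place. Nishimura and Dunson\cite{nishimura16} showed how to use variable step size integrators by letting the number of steps depend on the trajectory, so that short steps are compensated by more of them. They argued that the method should be efficient when the exact dynamics is, given a suitable step size controller and mass tensor. Later samplers choose the step size automatically and remain reversible.\cite{modi24, bourabee25} Behind this work lies a general question. Can a sampler that knows nothing about the geometry of its target be made efficient whenever the exact dynamics has no bottleneck?

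We study the question for the stiffest potentials, those equal to zero on a body $\Omega \subset \mathbb{R}^d$ and infinite outside. The exact dynamics is then a billiard, and its natural unit of work is a collision with the wall. Absence of bottlenecks per unit of work is an isoperimetric inequality that compares the area of a cut with the area of the wall it cuts off. Its constant $K$ is dimensionless. Our main result, Theorem~\ref{thm:main}, is that this inequality suffices for polynomial-time sampling with a membership oracle, even if it holds only for a mass tensor that is not known. The algorithm starts from a small ball inside $\Omega$, and its cost is polylogarithmic in the aspect ratio and in the accuracy.

For convex bodies such a guarantee is classical.\cite{dyer91, kannan97, lovasz06} It requires one to \textit{round} the body by a linear map, to escape from a poor starting point, and to mix. Each of these tasks has traditionally relied on convexity, as do the recent analyses of multiscale walks\cite{narayanan25} and of the spectral gap of hit-and-run.\cite{kook26} Beyond convexity, Chandrasekaran, Dadush and Vempala\cite{chandrasekaran10} treat star-shaped bodies with a large kernel, and Abbasi-Yadkori et al.\cite{abbasi17} treat certain smooth images of convex bodies. The most general result we know is due to Vempala and Wibisono.\cite{vempala26} They assume a Poincar\'e inequality, a bound on the volume growth of the neighborhoods of $\Omega$, and a warm start. Their cost is polynomial in the aspect ratio even for a thin cylinder, and they leave open how to obtain a warm start without convexity. Theorem~\ref{thm:main} accomplishes all three tasks under one affine-invariant hypothesis, which every convex body satisfies with $K = O(d^3)$. Our hypothesis concerns a different isoperimetric constant, so it does not subsume theirs.

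Several ingredients come from earlier work. The basic move is that of the proximal sampler\cite{lee21} and of its version for bodies, In-and-Out.\cite{kookzhang26} Nested Gaussian auxiliary variables appear as ``crumbs'' in slice sampling\cite{neal03, thompson10} and in stochastic localization.\cite{chen25} The rank-one update of the mass tensor and its determinant potential follow space dilation and rescaling methods in optimization.\cite{shor70, dunagan08} We combine these with the time-rescaling principle of Ref.~\onlinecite{nishimura16}. The main new point is that the resulting chain, even when it is far from mixed, reveals a direction in which the whole body is thin.

The results have limits. They concern uniform distributions, a bound on $K$ must be given, and we use exact real arithmetic. The momentum is refreshed at every step, so the sampler is diffusive. The polynomial in Theorem~\ref{thm:main} has a high degree, which we have not tried to reduce.

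Section~\ref{sec:review} reviews time rescaling and defines the isoperimetric constants. Section~\ref{sec:special} develops the sampler for a fixed mass tensor, Section~\ref{sec:general} shows how to learn the mass tensor, and Section~\ref{sec:example} gives an example. Section~\ref{sec:lower} contains two lower bounds. Proofs are in the appendices. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

\section{Review of time rescaling and boundary isoperimetry}
\label{sec:review}

\subsection{Basic Theory}

A variable step size integrator advances time by $g \, \Delta s$ per step, where the controller $g$ depends on the state. Its steps are therefore distributed according to $\rho / g$ and not according to $\rho$. The algorithm of Ref.~\onlinecite{nishimura16} recovers $\rho$ by ending a trajectory after a prescribed amount of the original time, however many steps this takes. We retain this principle: where the step size is halved, the number of steps is doubled.

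By a \textit{body} we mean a bounded Borel set $\Omega \subset \mathbb{R}^d$, $d \geq 2$, with positive volume and finite perimeter. We write $\partial \Omega$ for its reduced boundary, $\dd S$ for the surface measure and $\n$ for the outer normal.\cite{evans15} The target is $\rho = \one_\Omega / |\Omega|$, and $P = |\partial \Omega| / |\Omega|$ is the surface-to-volume ratio. A \textit{query} evaluates $\one_\Omega$ at one point. A law $\nu$ is \textit{$M$-warm} if $\nu \leq M \rho$. All momenta $\p, \p', \p_0, \ldots$ are independent $\mathcal{N}(\bm{0}, \I)$ vectors.

\subsection{Isoperimetry per collision}

In equilibrium, a billiard crosses a surface inside $\Omega$ at a rate proportional to its area, and hits a piece of the wall at a rate proportional to its area. Asking for at least one crossing per $K$ collisions leads to Escobar's isoperimetric constant.\cite{escobar97} We use its functional form. Let $K(\Omega)$ be the least $K$ such that
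\begin{equation}
\label{eq:escobar}
\min_{\theta \in \mathbb{R}} \int_{\partial \Omega} |f - \theta| \, \dd S \leq K \int_\Omega |\nabla f| \, \dd \q
\end{equation}
for all Lipschitz $f : \mathbb{R}^d \to \mathbb{R}$. By the coarea formula, \eqref{eq:escobar} holds if every cut of $\Omega$ has at least $1/K$ times the area of the smaller of the two pieces of the wall.

It is convenient also to count momentum refreshments, at the same rate as collisions. Let $\Lambda(\Omega)$ be the least $\Lambda$ such that
\begin{equation}
\label{eq:lambda}
\min_{\theta \in \mathbb{R}} \left\{ \int_{\partial \Omega} |f - \theta| \, \dd S + P \int_\Omega |f - \theta| \, \dd \q \right\} \leq \Lambda \int_\Omega |\nabla f| \, \dd \q
\end{equation}
for all Lipschitz $f$. Both constants are unchanged by dilations. They are polynomially equivalent: clearly $K(\Omega) \leq \Lambda(\Omega)$, and Appendix~\ref{app:constants} shows that
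\begin{equation}
\label{eq:equivalence}
\Lambda(\Omega) \leq 17 d K^2 \quad \text{ whenever } K \geq \max\{1, K(\Omega)\}.
\end{equation}

\section{Variable step size Monte Carlo}
\label{sec:vssmc}

\subsection{Special case: fixed mass tensor}
\label{sec:special}

\subsubsection{Motivation: rejections as a step size controller}

Consider two free flights of duration $\sigma$ with independent momenta, from $\q$ to an \textit{anchor} $\y = \q + \sigma \p$ and then to $\q^* = \y + \sigma \p'$. Accepting $\q^*$ when it lies in $\Omega$ preserves $\rho$. In a narrow part of $\Omega$ nearly every such proposal is rejected, and there is no force to warn of this in advance.

Given the anchor, however, the probability of rejection does not depend on $\q$. We may therefore respond to a rejection with any move that preserves the conditional law of $\q$ given $\y$. We respond with the same procedure at half the step size, repeated twice on average.

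\subsubsection{Algorithm: two half steps for each rejection}

Fix $\sigma > 0$ and set $\sigma_k = 2^{-k} \sigma$. A state at \textit{level} $k \geq 0$ is $\z = (\q, \y_1, \ldots, \y_k)$, with $\q \in \Omega$ and anchors $\y_i \in \mathbb{R}^d$. One \textit{step}, whose kernel we denote by $\Pi$, does one of three things.
\begin{itemize}
\item With probability $1/2$ it does nothing.
\item With probability $1/6$ it deletes the last anchor, if there is one.
\item With probability $1/3$ it makes a trial. At level $0$ the trial appends $\y_1 = \q + \sigma_1 \p$. At level $k \geq 1$ it proposes $\q^* = \y_k + \sigma_k \p$. If $\q^* \in \Omega$, then $\q^*$ replaces $\q$. Otherwise $\q$ is kept and the trial appends
\begin{equation}
\label{eq:anchor}
\y_{k+1} = \q + \tfrac{1}{4} (\y_k - \q) + \tfrac{\sqrt{3}}{2} \sigma_{k+1} \p'.
\end{equation}
\end{itemize}
A step uses at most one query. The number of proposals made from an anchor before it is deleted is geometric with mean two.

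\begin{algo}[Fixed mass tensor]
\label{alg:fixed}
Given $\sigma > 0$ and an integer $n$, update $\q \in \Omega$ as follows.
\begin{enumerate}
\item Start from $\q$ at level $0$ and take a number of steps drawn uniformly from $\{0, \ldots, n-1\}$.
\item If the final state is at level $0$, move to its position. Otherwise stay at $\q$.
\end{enumerate}
\end{algo}

\subsubsection{Theory: detailed balance}

Let $\ell_k = \Pr(\y_k + \sigma_k \p \in \Omega \mid \y_k)$ be the acceptance probability at the $k$th anchor, put $\ell_0 = 0$, and let $W_k = \prod_{i < k} (1 - \ell_i)$. Let $\E_{\q}$ denote expectation over anchors generated from a fixed $\q$ by $\y_1 = \q + \sigma_1 \p$ and \eqref{eq:anchor}. Define a measure $\mu$ on states by
\begin{equation}
\label{eq:mu}
\int F \, \dd \mu = \sum_{k \geq 0} 2^k \int \E_{\q} \big[ W_k \, F(\q, \y_1, \ldots, \y_k) \big] \, \rho(\q) \, \dd \q .
\end{equation}
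The factor $2^k$ plays the role of $1/g$.

The kernel $\Pi$ is reversible with respect to $\mu$. Appending and deleting an anchor balance because $2^k W_k (1 - \ell_k)/3 = 2^{k+1} W_{k+1} / 6$. Next, under $\E_{\q}$ the anchors are the values at times $\sigma_k^2$ of a Brownian motion started at $\q$, since \eqref{eq:anchor} is the Brownian bridge formula. As $W_k$ depends only on the anchors, the conditional law of $\q$ given $\y_1, \ldots, \y_k$ under $\mu$ is $\mathcal{N}(\y_k, \sigma_k^2 \I)$ restricted to $\Omega$. An accepted proposal is an independent draw from this law.

The restriction of $\mu$ to level $0$ is $\rho$. It follows that Algorithm~\ref{alg:fixed} satisfies detailed balance with respect to $\rho$ for all $\sigma$ and $n$.

\subsubsection{Theoretical efficiency: a dimension-free bound}

\begin{theorem}
\label{thm:fixed}
Let $\Lambda \geq \max\{1, \Lambda(\Omega)\}$, $1/2 \leq \sigma P \leq 1$, $0 < \epsilon < 1/2$ and $n \geq C \Lambda^2 \log^2 (\Lambda M / \epsilon)$. If an $M$-warm law is at total variation distance at least $\epsilon$ from $\rho$, one iteration of Algorithm~\ref{alg:fixed} multiplies this distance by at most $1 - c$. In particular, distance $\epsilon$ can be reached with
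\[
C \Lambda^2 \log^2(\Lambda M / \epsilon) \log(1/\epsilon)
\]
queries in the worst case.
\end{theorem}

The dimension enters only through $\Lambda$ and $\log M$. The proof is in Appendix~\ref{app:mixing}.

\subsection{General case: learning the mass tensor}
\label{sec:general}

Running the sampler on $\A \Omega$ amounts to using the mass tensor $\A^T \A$. A poor choice can make $K(\A \Omega)$ arbitrarily large. The next theorem requires only that a good choice exist. We write $B_r$ for the open ball of radius $r$ about the origin.

\begin{theorem}
\label{thm:main}
Let $\Omega$ be a body with $B_r \subset \Omega \subset B_R$, and suppose that $K(\A \Omega) \leq K$ for some invertible matrix $\A$, where $K \geq 1$. Given $r$, $R$, $K$ and $\epsilon \in (0, 1/2)$, but not $\A$, Algorithm~\ref{alg:general} below returns a point whose law is within total variation distance $\epsilon$ of $\rho$. The number of queries and real arithmetic operations is bounded by a universal polynomial in $d$, $K$, $\log(R/r)$ and $\log(1/\epsilon)$.
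\end{theorem}

The usual way to choose a mass tensor is to estimate the covariance of the target, but this needs samples that we cannot yet produce. We use the orientation of the walls instead. For a state at level $k \geq 1$ and $t \in (0, 1]$, let
\begin{equation}
\label{eq:impulse}
\y^t = \y_k + \sqrt{1 - t} \, \sigma_k \p_0, \qquad
\ba_t = \E \big[ \p \, \one_\Omega( \y^t + \sqrt{t} \, \sigma_k \p ) \, \big| \, \y^t \big].
\end{equation}
This mean momentum of accepted flights is a Gaussian average of the nearby inward normals. Start the chain at level $0$ from the uniform law on the image of $B_r$, take a number of steps uniform on $\{0, \ldots, n_0 - 1\}$, and define
\begin{equation}
\label{eq:G}
\G_\sigma = \E \left[ \one\{k \geq 1\} \int_{t_0}^1 \ba_t \ba_t^T \, \frac{\dd t}{t} \right].
\end{equation}
This matrix can be estimated by simulation.

The reason it is useful is as follows. After polynomially many steps the law of the chain is locally almost flat, whether or not the chain has mixed. The isoperimetric inequality, applied in the unknown good coordinates, then implies that the walls the chain meets almost never face the long directions of $\Omega$. If the body is badly proportioned, a long column of $\G_\sigma$ is therefore a thin direction, and we stretch it.

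To state the algorithm, set
\[
\Lambda = 17 d K^2, \quad M = (R/r)^d, \quad P_{\max} = 2 d \Lambda \log(2M) / r, \quad N = \lceil 2 d \log_2 (R P_{\max}) \rceil + 1,
\]
and let $\Sigma$ be the set of powers of two in $[1/(2 P_{\max}), \, 2^N R]$. Appendix~\ref{app:rounding} specifies the universal constant $c_0$, the parameters $t_0$, $n_0$, $n$, and the estimator of $\G_\sigma$.

\begin{algo}[Learned mass tensor]
\label{alg:general}
Set $\A_0 = \I$.
\begin{enumerate}
\item For $i = 0, \ldots, N - 1$, compute an estimate $\widehat{\G}_\sigma$ of \eqref{eq:G} for the body $\A_i \Omega$ and each $\sigma \in \Sigma$. Take the smallest $\sigma$ with $\tr \widehat{\G}_\sigma \geq 2 c_0$. Let $\e$ be the longest column of $\widehat{\G}_\sigma$, normalized to unit length, and set $\A_{i+1} = (\I + \e \e^T) \A_i$. If there is no such $\sigma$, set $\A_{i+1} = \A_i$.
\item Draw $\q$ uniformly from $B_r$. Repeat the following sweep $\lceil C \log(2/\epsilon) \rceil$ times: for each $i \leq N$ and $\sigma \in \Sigma$, update $\A_i \q$ by Algorithm~\ref{alg:fixed} for the body $\A_i \Omega$. Return $\q$.
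\end{enumerate}
\end{algo}

Step 1 is a rounding procedure that makes no use of convexity.

\begin{theorem}
\label{thm:rounding}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1 - \epsilon/2$ there is an $i \leq N$ such that
\[
\Lambda(\A_i \Omega) \leq \Lambda_1 := C d^{3/2} \Lambda^2 \log(2M).
\]
\end{theorem}

We do not need to know which $i$ is the good one, because every update in Step 2 preserves $\rho$ and has bounded cost. Both theorems are proved in Appendix~\ref{app:rounding}.

\subsection{Example: star-shaped bodies and their deformations}
\label{sec:example}

The \textit{kernel} of a star-shaped body is the convex set of points from which the whole body is visible.

\begin{proposition}
\label{prop:star}
If $\Omega$ is compact and its kernel occupies a fraction $\eta > 0$ of its volume, then $K(\A \Omega) \leq C d^3 / \eta^2$ for some invertible $\A$.
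\end{proposition}

The proof is in Appendix~\ref{app:constants}. Given a lower bound $\eta$ on this fraction, such a body can thus be sampled in time polynomial in $d$, $1/\eta$, $\log(R/r)$ and $\log(1/\epsilon)$. No oracle for the kernel is needed, and the starting ball need not meet the kernel. The case $\eta = 1$ is that of all convex bodies.

The hypothesis is also stable under deformation. If $\Phi$ is a volume-preserving diffeomorphism and both $\Phi$ and $\Phi^{-1}$ are $L$-Lipschitz, a change of variables in \eqref{eq:escobar} gives $K(\Phi(\Omega)) \leq L^2 K(\Omega)$. One may therefore bend a well-positioned body, apply an arbitrarily ill-conditioned linear map, and remain within the scope of Theorem~\ref{thm:main}.

\section{Lower Bounds}
\label{sec:lower}

The first bound shows why a trajectory should be allowed to change direction many times in a narrow region. Call a Markov chain a \textit{line sampler} if each iteration chooses a uniformly random line through $\q$ and moves along it by any kernel that preserves the uniform law on its intersection with $\Omega$. Examples are the ball walk, hit-and-run, and HMC with unit mass tensor that does not reflect at the walls, however its step size and path length are adapted.

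\begin{theorem}
\label{thm:line}
For each $d \geq 2$ there is a body with $K(\Omega) \leq d^C$ and $R/r \leq d^C$, and a $2$-warm start, from which every line sampler needs at least $2^{d/2} d^{-C}$ iterations to come within total variation distance $1/4$ of $\rho$.
\end{theorem}

The body consists of two branching trees of tubes joined at their tips. Theorem~\ref{thm:main} samples it in time polynomial in $d$. The second bound shows that the square in Theorem~\ref{thm:fixed} cannot be removed, by persistent momentum or by any other means.

\begin{theorem}
\label{thm:square}
For each large integer $h$ there is a family of bodies in dimension $d \leq C \log h$, with $\Lambda(\Omega) \leq h \log^C h$ and $R/r \leq 3 \sqrt{d}$, such that any algorithm that is given the two balls and achieves total variation error $c$ on the whole family makes at least $c h^2$ queries in the worst case.
\end{theorem}

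Both theorems are proved in Appendix~\ref{app:lower}.

\appendix

\section{Derivation of the mixing bound}
\label{app:mixing}

\subsection{Notation}

Until Section~\ref{app:proof_fixed}, $\sigma > 0$ is arbitrary. Let $\phi_s$ be the density of $\mathcal{N}(\bm{0}, s^2 \I)$. Reading the anchors from coarse to fine, the restriction of $\mu$ to level $k \geq 1$ is $\lambda_k(\dd \y_1 \cdots \dd \y_k) \, \one_\Omega(\q) \phi_{\sigma_k}(\q - \y_k) \, \dd \q$, where
\begin{equation}
\label{eq:lambda_k}
\lambda_1 = \frac{2 \, \dd \y_1}{|\Omega|}, \qquad
\lambda_k = 2 (1 - \ell_{k-1}) \, \lambda_{k-1} \otimes \mathcal{N}(\y_{k-1}, 3 \sigma_k^2 \I).
\end{equation}
Let $m \geq 1$ be the total mass of $\mu$. Lemma~\ref{lem:mass} shows that it is finite.

Fix a function $F$ on states with $0 \leq F \leq M$. Write $F_k = F(\q, \y_1, \ldots, \y_k)$, and let $u_k$ be the conditional mean of $F_k$ given $\y_1, \ldots, \y_k$ under $\mu$. For $b \geq 1$ define
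\[
V(F) = \iint |F(\z) - F(\z')| \, \mu(\dd \z) \Pi(\z, \dd \z'), \qquad
V_b(F) = b \, V(F) + M m \, e^{-b^2/8}.
\]
By the definition of $\Pi$, the quantities
\begin{equation}
\label{eq:Delta}
\Delta_k = |F_k - F_{k-1}| + \ell_k |F_k - u_k|, \qquad D_k = \int_{\text{level } k} \Delta_k \, \dd \mu
\end{equation}
satisfy $\sum_{k \geq 1} D_k \leq 3 V(F)$. For a function $X$ of the level and the anchors, write
\[
\langle X \rangle_k = \int_{\text{level } k} X F \, \dd \mu = \int X u_k \ell_k \, \dd \lambda_k, \qquad \langle X \rangle = \sum_{k \geq 1} \langle X \rangle_k .
\]
Inside these brackets, $\ell$ denotes the acceptance probability at the last anchor. We also put $Z_k = \langle \ell \rangle_k$ and $Z_0 = 0$.

The link between the chain and the geometry is the \textit{interpolant} of $F$,
\begin{equation}
\label{eq:interpolant}
f = \lim_{j \to \infty} f_j, \qquad f_j(\q) = \sum_{k=1}^j \E_{\q} [ W_k \ell_k u_k ].
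\end{equation}
It averages $F$ at the first level that produces an acceptance. Since $W_k \ell_k = W_k - W_{k+1}$, the $f_j$ increase and lie in $[0, M]$. Each $f_j$ is a Gaussian convolution of a bounded function, so it is smooth and Lipschitz on all of $\mathbb{R}^d$. Note that
\begin{equation}
\label{eq:mean_f}
\int f \rho = \sum_{k \geq 1} 2^{-k} Z_k .
\end{equation}
Finally, for a matrix $\T$ let $\dd S_{\T} = |\T^T \n| \, \dd S / |\Omega|$, and let $P_{\T}$ be its total mass. Thus $P_{\I} = P$.

\subsection{Four estimates}

\begin{lemma}
\label{lem:wall}
At each level $k \geq 1$ we have $|\ba_t| \leq 1$, $|\ba_1|^2 \leq \ell_k (1 - \ell_k)$ and
\begin{equation}
\label{eq:ito}
\ell_k (1 - \ell_k) = \int_0^1 \E_{\p_0} |\ba_t|^2 \, \frac{\dd t}{t}.
\end{equation}
For every matrix $\T$ and $t \in (0, 1]$,
\begin{equation}
\label{eq:wall}
\big\langle \E_{\p_0} |\T^T \ba_t| \big\rangle \leq \sqrt{t} \, \sigma \int f \, \dd S_{\T}.
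\end{equation}
In particular, $\langle \ell (1 - \ell) \rangle + \langle |\ba_1| \rangle \leq 3 \sigma \int f \, \dd S_{\I}$.
\end{lemma}

\begin{proof}
The first two bounds follow from the Cauchy--Schwarz inequality. For a Brownian motion $\bm{B}$, the process $(\phi_{\sqrt{1-s} \, \sigma_k} * \one_\Omega)(\y_k + \sigma_k \bm{B}_s)$, $0 \leq s \leq 1$, is a martingale that starts at $\ell_k$ and ends in $\{0, 1\}$. Its integrand at time $s = 1 - t$ has the law of $\ba_t / \sqrt{t}$. It\^o's isometry gives \eqref{eq:ito}.

By the divergence theorem, $\ba_t = - \sqrt{t} \, \sigma_k \int_{\partial \Omega} \phi_{\sqrt{t} \sigma_k}(\q - \y^t) \, \n \, \dd S(\q)$. Averaging over $\p_0$ gives
\[
\E_{\p_0} |\T^T \ba_t| \leq \sqrt{t} \, \sigma_k \int_{\partial \Omega} \phi_{\sigma_k}(\q - \y_k) \, |\T^T \n| \, \dd S(\q).
\]
For every $\q \in \mathbb{R}^d$ we have $\int \phi_{\sigma_k}(\q - \y_k) u_k \ell_k \, \dd \lambda_k = 2^k |\Omega|^{-1} \E_{\q}[W_k \ell_k u_k]$. Since $2^k \sigma_k = \sigma$, summing over $k$ proves \eqref{eq:wall}. The last claim follows from \eqref{eq:ito}, \eqref{eq:wall} and $|\ba_t|^2 \leq |\ba_t|$.
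\end{proof}

The next lemma says that a nearly flat $F$ cannot put mass at deep levels without meeting the walls.

\begin{lemma}
\label{lem:mass}
We have $m \leq C (1 + \sigma P)$ and
\begin{equation}
\label{eq:hardy}
\int F \, \dd \mu \leq C \big( Z_1 + \langle \ell (1 - \ell) \rangle + \langle |\ba_1| \rangle + V_b(F) \big).
\end{equation}
\end{lemma}

\begin{proof}
Let $I_k$ be the integral of $F$ over level $k$. The integral of $F_k$ over level $k + 1$ is $2 (I_k - Z_k)$, so $I_{k+1} \geq 2 I_k - 2 Z_k - D_{k+1}$. Summing over $0 \leq k \leq j$ gives
\begin{equation}
\label{eq:balance}
\sum_{k=0}^j I_k \leq I_{j+1} + 2 \sum_{k=1}^j Z_k + 3 V(F).
\end{equation}

We now bound $Z_k$ for $k \geq 2$. Fix $\y_1, \ldots, \y_{k-1}$, give $\y_k$ the law $\gamma = \mathcal{N}(\y_{k-1}, 3 \sigma_k^2 \I)$, and set
\[
\psi(\y_k) = \int_\Omega F_{k-1} \, \phi_{\sigma_k}(\q - \y_k) \, \dd \q, \qquad
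H(\y_k) = \int_\Omega \Delta_k \, \phi_{\sigma_k}(\q - \y_k) \, \dd \q .
\]
The $\gamma$-means of $\psi$ and $\ell_k$ are $u_{k-1} \ell_{k-1}$ and $\ell_{k-1}$. By Markov's inequality, $\psi \ell_k$ has a median at most $16 u_{k-1} \ell_{k-1}^2$. The Gaussian $L^1$ Poincar\'e inequality\cite{ledoux96} bounds the mean deviation of a function from its median, under $\mathcal{N}(\y, s^2 \I)$, by $C s$ times the mean norm of its gradient. Hence
\begin{equation}
\label{eq:gaussian_poincare}
\int \psi \ell_k \, \dd \gamma \leq 16 u_{k-1} \ell_{k-1}^2 + C \int \sigma_k |\nabla (\psi \ell_k)| \, \dd \gamma .
\end{equation}
With $\q = \y_k + \sigma_k \p$ we have
\[
\sigma_k \nabla \ell_k = \ba_1, \qquad
\sigma_k \nabla \psi = u_k \ba_1 + \bm{w}, \qquad
\bm{w} = \E_{\p} \big[ \p \, (F_{k-1} - u_k) \one_\Omega(\q) \big].
\]
Split the last expectation according to whether the component of $\p$ along $\bm{w}$ exceeds $b$ in absolute value. Since $\ell_k |F_{k-1} - u_k| \leq \Delta_k$, this gives $\ell_k |\bm{w}| \leq b H + C M \ell_k e^{-b^2/8}$. Also $|\psi - u_k \ell_k| \leq H$. Therefore
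\[
u_k \ell_k^2 \leq \psi \ell_k + H, \qquad
\sigma_k |\nabla(\psi \ell_k)| \leq 2 u_k \ell_k |\ba_1| + (1 + b) H + C M \ell_k e^{-b^2/8}.
\]
Insert these bounds in \eqref{eq:gaussian_poincare} and integrate against $2 (1 - \ell_{k-1}) \lambda_{k-1}$. By \eqref{eq:lambda_k},
\begin{equation}
\label{eq:Zk}
Z_k \leq 32 \langle \ell (1 - \ell) \rangle_{k-1} + C \big( \langle |\ba_1| \rangle_k + b D_k + M e^{-b^2/8} \mu(\text{level } k) \big).
\end{equation}

Take first $F \equiv 1$. Then $H = 0$ and $\bm{w} = \bm{0}$, so the last two terms in \eqref{eq:Zk} are absent. Since $Z_1 \leq 2$ and $f \leq 1$, Lemma~\ref{lem:wall} gives $\sum_k Z_k \leq 2 + C \sigma P$. Moreover, for $\q \sim \rho$,
\[
I_{j+1} \leq 2^{j+1} \Pr( \q + \sqrt{2} \sigma_j \p \notin \Omega ) \leq C \sigma P,
\]
because translation by $\bv$ changes $\one_\Omega$ in $L^1$ by at most $\int |\bv \cdot \n| \, \dd S$. Now \eqref{eq:balance} yields $m \leq C (1 + \sigma P)$. For general $F$ it follows that $I_{j+1} \to 0$, and \eqref{eq:balance} and \eqref{eq:Zk} give \eqref{eq:hardy}.
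\end{proof}

Suppose that $\Lambda(\T^{-1} \Omega) \leq \Lambda$, where $\T$ has operator norm one. A change of variables in \eqref{eq:lambda} gives, for every Lipschitz $\varphi$,
\begin{equation}
\label{eq:transported}
\min_\theta \left\{ \int |\varphi - \theta| \, \dd S_{\T} + P_{\T} \int |\varphi - \theta| \rho \right\}
\leq \Lambda \int |\T^T \nabla \varphi| \rho \leq \Lambda \int |\nabla \varphi| \rho .
\end{equation}

\begin{lemma}
\label{lem:gradient}
We have $\int |f - F_0| \rho \leq 3 V(F)$. If \eqref{eq:transported} holds, there is a $\theta \in [0, M]$ with
\begin{equation}
\label{eq:f_theta}
\sigma \int |f - \theta| \, \dd S_{\T} + \sigma P_{\T} \int |f - \theta| \rho \leq C \Lambda V_b(F),
\end{equation}
and consequently
\begin{equation}
\label{eq:trace}
\sigma \int f \, \dd S_{\T} \leq C \Lambda V_b(F) + \sigma P_{\T} \int f \rho .
\end{equation}
\end{lemma}

\begin{proof}
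Let $\q \in \Omega$ and $\delta_k = F_k - F_{k-1} + \ell_k (u_k - F_k)$, so that $|\delta_k| \leq \Delta_k$. Summation by parts gives
\begin{equation}
\label{eq:telescope}
\sum_{k=1}^j W_k \ell_k u_k = F_0 + \sum_{k=1}^j W_k \delta_k - W_{j+1} F_j .
\end{equation}
Thus $\int |f_j - F_0| \rho \leq \sum_k 2^{-k} D_k + 2^{-j} M m$, which proves the first claim.

Put $\bxi_k = (\y_k - \q)/\sigma_k$. By \eqref{eq:anchor}, $\bxi_{k+1} = \frac12 \bxi_k + \frac{\sqrt3}{2} \p'$, so $2^k \bxi_k$ is a martingale with mean zero under $\E_{\q}$. The left side of \eqref{eq:telescope} is a function of the anchors alone, and their density depends on $\q$ only through the factor $\phi_{\sigma_j}(\y_j - \q)$. Hence $\sigma \nabla f_j(\q)$ is the expectation of \eqref{eq:telescope} multiplied by $2^j \bxi_j$. By the martingale property,
\begin{equation}
\label{eq:gradient}
\sigma \nabla f_j(\q) = \sum_{k=1}^j 2^k \E_{\q} [ W_k \delta_k \bxi_k ] - 2^j \E_{\q} [ W_{j+1} F_j \bxi_j ].
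\end{equation}

For a unit vector $\bv$ let $x_k = \E_{\q} [ W_k \exp( (\bv \cdot \bxi_k)^2 / 4 ) ]$. Given $\bv \cdot \bxi_{k-1} = s$, the exponential has conditional mean $\sqrt{8/5} \, e^{s^2/10} \leq \frac14 e^{s^2/4} + C$. The weight $W_k \leq W_{k-1}$ is determined by the earlier anchors, so $x_k \leq \frac14 x_{k-1} + C \, \E_{\q} W_k$. Since $x_1 = \sqrt2$, we obtain
\[
\sum_{k \geq 1} 2^k x_k \leq C \sum_{k \geq 1} 2^k \E_{\q} W_k .
\]
The right side has $\rho$-integral at most $C m$. Take $\bv$ along $\nabla f_j(\q)$ and apply the bound $|s| \leq b + C e^{-b^2/8} e^{s^2/4}$ to $s = \bv \cdot \bxi_k$ in \eqref{eq:gradient}. As $|\delta_k| \leq 2M$, this gives
\[
\sigma \int |\nabla f_j| \rho \leq 3 b V(F) + C M m \, e^{-b^2/8} + b M \mu(\text{level } j).
\]
The last term tends to zero. Apply \eqref{eq:transported} to $f_j$, with a minimizer $\theta_j \in [0, M]$, and pass to a subsequence along which $\theta_j$ converges. Dominated convergence gives \eqref{eq:f_theta}. Finally, \eqref{eq:trace} follows from $f \leq |f - \theta| + \theta$ and $\theta \leq \int |f - \theta| \rho + \int f \rho$.
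\end{proof}

The last estimate says that the law of the chain becomes locally flat on any body.

\begin{lemma}
\label{lem:entropy}
Start the chain at level $0$ from an $M$-warm law. Let $F$ be the density with respect to $\mu$ of the state after a number of steps uniform on $\{0, \ldots, n-1\}$. Then $0 \leq F \leq M$. If $0 < \delta < 1$ and $n \geq C \delta^{-2} \log^2(2 M m / \delta)$, then $V_b(F) \leq \delta$ for $b^2 = 8 \log(2 M m / \delta)$.
\end{lemma}

\begin{proof}
By reversibility, the density $F^{(i)}$ after $i$ steps satisfies $F^{(i+1)} = \Pi F^{(i)} \leq M$. Let $\mathcal{H}_i = \int F^{(i)} \log F^{(i)} \, \dd \mu$, which lies in $[-\log m, \log M]$, and let
\[
\beta_i(\z) = \int |F^{(i)}(\z') - F^{(i+1)}(\z)| \, \Pi(\z, \dd \z').
\]
Pinsker's inequality for each $\Pi(\z, \cdot)$, followed by the Cauchy--Schwarz inequality, gives
\[
\mathcal{H}_i - \mathcal{H}_{i+1} \geq \frac12 \int \frac{\beta_i^2}{F^{(i+1)}} \, \dd \mu \geq \frac12 \left( \int \beta_i \, \dd \mu \right)^2 .
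\]
The chain holds with probability at least $1/2$, so $|F^{(i)} - F^{(i+1)}| \leq 2 \beta_i$ and $V(F^{(i)}) \leq 3 \int \beta_i \, \dd \mu$. Since $V$ is convex, $V(F) \leq (18 \log(M m) / n)^{1/2}$. Each of the two terms of $V_b(F)$ is therefore at most $\delta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}
\label{app:proof_fixed}

Here $\T = \I$, $1/2 \leq \sigma P \leq 1$ and $m \leq C$. For any bounded $F \geq 0$, Lemma~\ref{lem:gradient} provides a $\theta$ with $\int |F_0 - \theta| \rho \leq C \Lambda V_b(F)$. Let $F' = |F - \theta|$, which has the same upper bound as $F$ and satisfies $V(F') \leq V(F)$, and let $f'$ be its interpolant. Lemma~\ref{lem:gradient} bounds first $\int f' \rho$ and then, by \eqref{eq:trace}, $\sigma \int f' \, \dd S_{\I}$ by $C \Lambda V_b(F)$. By \eqref{eq:mean_f} and Lemma~\ref{lem:wall}, every term on the right of \eqref{eq:hardy} for $F'$ obeys the same bound. Thus
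\begin{equation}
\label{eq:flat}
\int |F - \theta| \, \dd \mu \leq C \Lambda V_b(F).
\end{equation}
If $F$ is a probability density, we may replace $\theta$ by $1/m$ at the cost of a factor two.

Apply Lemma~\ref{lem:entropy} with $\delta = c / \Lambda$ to any $(M/\epsilon)$-warm start. Then \eqref{eq:flat} gives $\int |F_0 - 1/m| \rho \leq 1/(4m)$. The output law of Algorithm~\ref{alg:fixed} dominates $F_0 \rho$. The outputs from any two $(M/\epsilon)$-warm starts are therefore within total variation distance $1 - 1/(2m)$.

If $\nu$ is $M$-warm and at distance $\tau \geq \epsilon$ from $\rho$, then $\nu - \rho = \tau (\nu_+ - \nu_-)$ for probability laws $\nu_\pm$ that are $(M/\epsilon)$-warm. One iteration thus multiplies the distance by at most $1 - 1/(2m)$. A kernel that preserves $\rho$ increases neither the warmness nor the distance, so the bound can be iterated. \qed

\section{Justification of the mass tensor adaptation}
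\label{app:rounding}

\subsection{Bounds valid in every round}

Fix a round $i \leq N$ and write $\Omega$ for $\A_i \Omega$. The singular values of $\A_i$ lie in $[1, 2^i]$, so $\Omega \subset B_{2^i R}$. The starting law $\nu$ is uniform on $\A_i B_r$ and is $M$-warm. By \eqref{eq:equivalence}, inequality \eqref{eq:transported} holds for some $\T$ with $\| \T \| = 1$. Let $\kappa = \| \T^{-1} \|$. Since $\dd S_{\T} \leq \dd S_{\I} \leq \kappa \, \dd S_{\T}$,
\begin{equation}
\label{eq:kappa}
\Lambda(\Omega) \leq \kappa \Lambda .
\end{equation}

Choose a unit vector $\bv$ with $|\T^T \bv| = 1/\kappa$. Applied to functions of $\bv \cdot \q$, \eqref{eq:transported} says that this marginal of $\rho$ has Cheeger constant at least $\kappa P_{\T} / \Lambda$. Its tails about a median $\theta$ therefore satisfy
\begin{equation}
\label{eq:tail}
\rho\{ |\bv \cdot \q - \theta| > w \} \leq \exp( - w \kappa P_{\T} / \Lambda ).
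\end{equation}
For $w = \Lambda \log(2M) / (\kappa P_{\T})$, the slab $|\bv \cdot \q - \theta| \leq w$ has $\nu$-measure at least $1/2$. The marginals of $\nu$ along unit vectors have density at most $d/(2r)$, so $w \geq r/(2d)$. This means that $\kappa P_{\T} \leq P_{\max}$.

Next, let $\bv'$ be a unit vector that is the image under $\T$ of a unit vector. Then $|\bv' \cdot \n| \leq |\T^T \n|$. The sections of $\Omega$ by lines parallel to $\bv'$ have length at most $2^{i+1} R$, and almost every section of positive length has at least two endpoints. Hence $P_{\T} \geq 1/(2^i R)$. Altogether,
\begin{equation}
\label{eq:apriori}
\frac{1}{2^i R} \leq P_{\T} \leq P \leq \kappa P_{\T} \leq P_{\max}.
\end{equation}
For $\sigma \in \Sigma$ we thus have $\sigma P \leq L := 2^N R P_{\max}$ and $m \leq C L$.

\subsection{Parameters and estimation}

The constant $c_0 \in (0,1)$ is fixed in the proof of Lemma~\ref{lem:direction}. Set
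\[
\delta = \frac{c}{\Lambda d^{3/2}}, \qquad
n_0 = \left\lceil C \delta^{-2} \log^2(M L / \delta) \right\rceil, \qquad
t_0 = \left( \frac{c_0}{2 M L} \right)^2, \qquad
\kappa_0 = C d^{3/2} \Lambda \log(2M),
\]
with $c$ small and $C$ large. By Lemma~\ref{lem:entropy}, the density $F$ of the state used in \eqref{eq:G} satisfies $V_b(F) \leq \delta$ for every $\sigma \in \Sigma$.

To estimate $\G_\sigma$, generate this state. If its level is $0$, return zero. Otherwise draw $\log t$ uniformly from $[\log t_0, 0]$, draw $\y^t$ as in \eqref{eq:impulse}, and return
\[
\log(1/t_0) \, \one_\Omega(\y^t + \sqrt{t} \sigma_k \p_1) \, \one_\Omega(\y^t + \sqrt{t} \sigma_k \p_2) \, \p_1 \p_2^T .
\]
This is unbiased, and each entry has variance at most $\log^2(1/t_0)$. Let $\widehat{\G}_\sigma$ be the entrywise median-of-means estimate from $C d^5 \log^2(1/t_0) \log(d N |\Sigma| / \epsilon)$ independent copies. With probability at least $1 - \epsilon/2$,
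\begin{equation}
\label{eq:accuracy}
\| \widehat{\G}_\sigma - \G_\sigma \| \leq \frac{c_0}{4 d^{3/2}}
\end{equation}
in all rounds and for all $\sigma \in \Sigma$. We work on this event.

\subsection{The selected direction is thin}

\begin{lemma}
\label{lem:direction}
If $\kappa > \kappa_0$, the round selects a vector $\e$, and $|\T^T \e| \leq 1/(4 \sqrt{d})$.
\end{lemma}

\begin{proof}
We first find a step size that passes the test. Let $C_1$ be a large universal constant and $w = \Lambda \log(C_1 M) / (\kappa P_{\T})$. By \eqref{eq:apriori} and $\kappa > \kappa_0$, we have $1/P_{\max} \leq C_1 w \leq 2^{N-1} R$. So $\Sigma$ contains a $\sigma^* \in [C_1 w, 2 C_1 w]$.

For $\sigma = \sigma^*$, the quantity $Z_1$ is the probability that the state is at level $1$ and a proposal from it lands in $\Omega$. A proposal lands in the slab $|\bv \cdot \q - \theta| \leq w$ with probability at most $2 w / \sigma^* \leq 2/C_1$. Since $u_1 \ell_1 \leq M$, the part of $\Omega$ outside the slab contributes at most $2M$ times its $\rho$-measure, and this product is at most $2/C_1$ by \eqref{eq:tail}. Hence $Z_1 \leq 4/C_1$. As $\int F \, \dd \mu = 1$, Lemmas~\ref{lem:wall} and \ref{lem:mass} give
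\[
1 \leq C \left( 4/C_1 + \delta + \langle \ell (1 - \ell) \rangle + \langle \ell (1 - \ell) \rangle^{1/2} \right).
\]
Choose $C_1$ large and $\delta$ small enough that $C (4/C_1 + \delta) \leq 1/2$. Then $\langle \ell (1 - \ell) \rangle \geq 4 c_0$ for a universal $c_0 > 0$. By \eqref{eq:ito}, \eqref{eq:wall} and $f \leq M$,
\[
\tr \G_{\sigma^*} \geq 4 c_0 - 2 \sqrt{t_0} \, \sigma^* M P \geq 3 c_0 .
\]
By \eqref{eq:accuracy}, $\sigma^*$ passes the test. The selected step size $\sigma$ is therefore at most $\sigma^*$.

Now let $F$ and $f$ correspond to the selected $\sigma$. By \eqref{eq:mean_f}, $\int f \rho \leq 1$. Using $|\ba_t| \leq 1$, \eqref{eq:wall} and \eqref{eq:trace}, we get
\[
\| \T^T \G_\sigma \| \leq 2 \sigma \int f \, \dd S_{\T} \leq C \Lambda \delta + 2 \sigma^* P_{\T}
\leq C \Lambda \delta + \frac{4 C_1 \Lambda \log(C_1 M)}{\kappa} \leq \frac{c_0}{4 d^{3/2}},
\]
by the choice of $\delta$ and $\kappa_0$. Thus $\| \T^T \widehat{\G}_\sigma \| \leq c_0 / (2 d^{3/2})$. The longest column of $\widehat{\G}_\sigma$ has length at least $\tr \widehat{\G}_\sigma / d \geq 2 c_0 / d$, and the claim follows.
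\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and \ref{thm:rounding}}

Consider the scale-invariant quantity $\Psi = \| \T \|^d / |\det \T| \geq 1$. In round $0$, \eqref{eq:apriori} gives $\Psi \leq \kappa^d \leq (R P_{\max})^d$. After a round with $\kappa > \kappa_0$, the new body satisfies \eqref{eq:transported} with a multiple of $\T' = (\I + \e \e^T) \T$. We have $|\det \T'| = 2 |\det \T|$, and Lemma~\ref{lem:direction} gives
\[
\| \T' \|^2 \leq 1 + 3 |\T^T \e|^2 \leq 1 + \frac{3}{16 d}.
\]
So $\Psi$ is multiplied by at most $e^{3/32}/2 < 2^{-1/2}$. This cannot happen $N$ times in succession. Hence $\kappa \leq \kappa_0$ in some round $i$, and \eqref{eq:kappa} proves Theorem~\ref{thm:rounding} with $\Lambda_1 = \kappa_0 \Lambda$.

For this $i$, \eqref{eq:apriori} shows that some $\sigma \in \Sigma$ satisfies $1/2 \leq \sigma P \leq 1$. In Step 2 of Algorithm~\ref{alg:general} take $n = \lceil C \Lambda_1^2 \log^2(2 \Lambda_1 M / \epsilon) \rceil$. Conditionally on Step 1, all the updates preserve $\rho$. By Theorem~\ref{thm:fixed}, one update in each sweep multiplies the distance to $\rho$ by at most $1 - c$, until that distance is below $\epsilon/2$. Adding the failure probability of \eqref{eq:accuracy} gives error at most $\epsilon$.

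Finally, $N$, $|\Sigma|$, $\log M$, $\log L$, $n_0$, $n$ and the number of copies are all polynomial in $d$, $K$, $\log(R/r)$ and $\log(1/\epsilon)$. This proves Theorem~\ref{thm:main}. \qed

\section{Derivation of the bounds on isoperimetric constants}
\label{app:constants}

\subsection{Proof of \eqref{eq:equivalence}}

Only countably many hyperplanes carry positive wall area, so we may choose coordinates in which none of them is orthogonal to the first axis. Apply \eqref{eq:escobar} to each coordinate function. Under the normalized wall measure, each coordinate has mean distance at most $K/P$ from some constant. By Markov's inequality, a cube of side $s = 4 d K / P$ contains at least half of the wall area.

Cutting this cube orthogonally to the first axis gives a closed box that contains exactly a quarter of the wall area. Apply \eqref{eq:escobar} to Lipschitz functions decreasing to the indicator of the box. The box has surface area at most $2 d s^{d-1}$, so $P |\Omega| / 4 \leq 2 d K s^{d-1}$. This says that $|\Omega| \leq 2 s^d$, and hence $P |\Omega|^{1/d} \leq 8 d K$.

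Now let $\theta$ attain the minimum in \eqref{eq:escobar}. The function $(f - \theta) \one_\Omega$ has total variation at most $(K + 1) \int_\Omega |\nabla f|$, and by the Sobolev inequality\cite{evans15} this bounds its $L^{d/(d-1)}$ norm. H\"older's inequality gives $\int_\Omega |f - \theta| \leq |\Omega|^{1/d} (K + 1) \int_\Omega |\nabla f|$. Thus $\Lambda(\Omega) \leq K + 8 d K (K + 1) \leq 17 d K^2$. \qed

\subsection{Proof of Proposition~\ref{prop:star}}

By John's theorem, after an affine map the kernel $\Omega_0$ contains the unit ball and lies in the concentric ball of radius $d$. Let $\q \in \Omega$. Some section of $\Omega_0$ orthogonal to $\q$ has area at least $|\Omega_0| / (2d)$, and the cone over it with apex $\q$ lies in $\Omega$. Thus $(|\q| - d) |\Omega_0| / (2 d^2) \leq |\Omega_0| / \eta$, so that $|\q| \leq R_0 := 3 d^2 / \eta$.

Because the unit ball lies in the kernel, $\q \cdot \n \geq 1$ on $\partial \Omega$. The divergence theorem applied to $|f - \theta| \q$ gives
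\[
\int_{\partial \Omega} |f - \theta| \, \dd S \leq d \int_\Omega |f - \theta| + R_0 \int_\Omega |\nabla f| .
\]
By Ref.~\onlinecite{chandrasekaran10}, a star-shaped body of diameter $D$ and kernel fraction $\eta$ has Cheeger constant at least $c \eta / D$. Hence $\min_\theta \int_\Omega |f - \theta| \leq C R_0 \eta^{-1} \int_\Omega |\nabla f|$, and the proposition follows. \qed

\section{Justification of the lower bounds}
\label{app:lower}

Both proofs use two elementary inequalities for a cube $Q$ of side $s$, on which $f$ has mean $f_Q$:
\begin{equation}
\label{eq:cube}
\int_Q |f - f_Q| \leq d s \int_Q |\nabla f|, \qquad
\int_{\partial Q} |f| \, \dd S \leq \frac{2d}{s} \int_Q |f| + 2 d \int_Q |\nabla f| .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:line}}

Let $n = d - 1$ and $\alpha = 1/(6n)$. For $u \in [0, 1)$ and $|t| = 2^{-k}$, $0 \leq k \leq n$, define
\[
X_t(u) = \alpha u + (1 - \alpha) 2^{-k} \lfloor 2^k u \rfloor .
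\]
Interpolate linearly in $|t|$, and keep $X_t$ constant for $|t| \leq 2^{-n}$ and for $|t| \geq 1$. The map $X_t$ is increasing, has slope $\alpha$ between its jumps, and is $1$-Lipschitz in $t$. Let $\Omega$ be the image of $(-2, 2) \times [0, 1)^n$ under the injective map $\Theta(t, \bm{u}) = (t, X_t(u_1), \ldots, X_t(u_n))$, whose Jacobian is $\alpha^n$. It contains a ball of radius $\alpha/2$, so $R/r \leq d^C$.

\textit{Isoperimetry.} The values $t = 0, \pm 2^{-k}$ divide the domain of $\Theta$ into $2n + 4$ slabs. Each slab is tiled by dyadic cubes whose side is its thickness. On each cube $\Theta$ is affine, and both it and its inverse are $d^C$-Lipschitz. Let $\tilde f = f \circ \Theta$, and let $\theta$ be its mean over the cube $1 < t < 2$. For each $\bm{u}$ the function $\tilde f$ is Lipschitz in $t$, so \eqref{eq:cube} gives
\[
\sup_t \int |\tilde f(t, \bm{u}) - \theta| \, \dd \bm{u} \leq (1 + d) \int |\nabla \tilde f| ,
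\]
where the gradient is taken within the cubes. Sum the second inequality of \eqref{eq:cube} for $\tilde f - \theta$ over all cubes. In the first term, the thickness of each slab cancels the factor $1/s$. The wall is contained in the images of the faces of the cubes, so $K(\Omega) \leq d^C$. The same sum for a constant function gives $P \leq d^C$.

\textit{Crossing.} Let $\Omega_-$ and $\Omega_+$ be the halves $t < 0$ and $t \geq 0$. Let $\q \sim \rho$, fix $s \neq 0$, and let $\zeta$ be the first component of $\p$. Suppose that $\q$ has first coordinate below $-2^{-n}$ and that $\q + s \p$ has first coordinate $t' \in [0, 2)$. The range of $X_{t'}$ fills a fraction at most $\alpha$ of every dyadic interval of some length $l \leq 2 \max\{t', 2^{-n}\} \leq 2 |s \zeta|$. Given $\zeta$, each of the other $n$ coordinates of $\q + s \p$ therefore falls in this range with probability at most $\alpha (1 + l/|s|) \leq \alpha (1 + 2 |\zeta|)$, independently. Since $\E (1 + 2 |\zeta|)^n \leq (3n)^n$,
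\[
\Pr( \q \in \Omega_-, \ \q + s \p \in \Omega_+ ) \leq 2^{-n} + (3 n \alpha)^n = 2^{1-n}.
\]
The same probability is also at most $|\Omega_+| \, |s|^{-d} \leq 2^{1-n} |s|^{-d}$. Let $l_\pm$ be the measure of $\{ s : \q + s \p \in \Omega_\pm \}$. Integrating over $s$ gives $\E [ \one_{\Omega_-}(\q) \, l_+ ] \leq C 2^{-n}$.

Given the line, a stationary line sampler passes from $\Omega_-$ to $\Omega_+$ with probability at most $\min\{l_-, l_+\} / (l_- + l_+)$. For any $\tau > 0$, its overall crossing probability is thus at most
\[
\E \big[ \one_{\Omega_-}(\q) \min\{1, l_+ / l_-\} \big] \leq \Pr( \q \in \Omega_-, \ l_- \leq \tau ) + C 2^{-n} / \tau .
\]
If $l_- \leq \tau$, then $\q + s \p \notin \Omega_-$ for at least half of the $s \in [0, 2 \tau]$. The first term is therefore at most $C \tau (P + 1)$. Taking $\tau = 2^{-n/2}$ bounds the crossing probability by $2^{-d/2} d^C$. From the uniform law on $\Omega_-$, which is $2$-warm, each iteration moves at most twice this mass into $\Omega_+$. \qed

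\subsection{Proof of Theorem~\ref{thm:square}}

We embed a graph with randomly named vertices, following an idea of Ref.~\onlinecite{childs03}. Arrange $h$ layers of $h^6$ vertices in a cycle, and join each pair of consecutive layers by two independent uniform perfect matchings. Give the vertices independent uniform names in $\{0, 1\}^n$, with $n = \lceil C \log h \rceil$. With probability $1 - o(1)$, any two names differ in at least $n/4$ places.

For each edge and each of its orientations, with endpoint names $x$ and $x'$, take the lattice path in $\{0, 1\}^{2n}$ from $(x, x)$ through $(x, x')$ to $(x', x')$ that corrects bits from left to right. Let $\Omega \subset \mathbb{R}^{2n}$ be the union of the half-open unit cubes centered on these paths. The inner ball is inscribed in the cube of a vertex in layer $0$, so $R/r \leq 3 \sqrt{d}$. Every point of a path has the name of an endpoint as one of its halves, and so lies on at most $16$ paths. Each path has between $n/2$ and $2n + 1$ points.

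\textit{Isoperimetry.} Let $f_v$ be the mean of $f$ on the cube of the vertex $v$. The means on two adjacent cubes differ by at most the integral of $|\nabla f|$ over their union. Hence $\sum_{v \sim v'} |f_v - f_{v'}| \leq C \int_\Omega |\nabla f|$.

Going from layer $1$ to layer $0$ by one matching and returning by the other defines a uniform permutation of layer $1$. Layer $2$ provides a second, independent one. With probability $1 - o(1)$, the $4$-regular graph generated by two such permutations has a spectral gap bounded below by a constant.\cite{friedman08} So for some $\theta$, the sum of $|f_v - \theta|$ over layer $1$ is at most $C \int_\Omega |\nabla f|$. Following one matching around the cycle gives the same bound for every layer. Summing over the $h$ layers and along the paths, and using \eqref{eq:cube} and $P \leq 2d$, we get $\Lambda(\Omega) \leq h d^C$. The family consists of the outcomes for which both high-probability events hold.

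\textit{Queries.} Call a vertex \textit{far} if its layer is at distance at least $h/4$ from layer $0$. The paths between far vertices make up a constant fraction of the volume. With constant probability, a sampler with small constant error therefore outputs a point in a cube that has the name of a far vertex as one half of its center.

Consider an oracle that, given a string, returns the unordered names of its neighbors or reports that it is not a name. A membership query can be answered by two calls to this oracle. We add two calls for the halves of the output. A sampler with $Q \leq h^2$ queries thus makes $2Q + 2$ calls, and with constant probability one of the last two names a far vertex.

Reveal the matchings and names only as they are requested. The probability of guessing a name not previously returned is $O(h^9 2^{-n})$, and the probability of closing a cycle is $O(Q^2 / h^6)$. Outside these events, which have probability $o(1)$, the interaction can be coupled with the exploration of a randomly named $4$-regular tree. At each vertex of the tree two random edges lead up a layer and two lead down, and these labels are independent of everything the algorithm sees.

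Each of the last two vertices lies at the end of a non-backtracking path of length at most $2Q + 2$, chosen independently of the labels. Along such a path the layer increments form a symmetric $\pm 1$ Markov chain that repeats its last value with probability $2/3$. Their sum has variance at most twice the length. By Chebyshev's inequality, one of the two vertices is far with probability at most $C (Q + 1) / h^2 + o(1)$. Hence $Q \geq c h^2$. \qed

\end{document}
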